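# Chasing Convex Bodies with a Linear Ratio under Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player on an $n$-dimensional Riemannian manifold must enter each of a sequence of geodesically convex sets as it is revealed, and pays the distance he moves. On a Hadamard manifold with curvature between $-k^2$ and $-a^2<0$ we give a deterministic strategy with competitive ratio $O(n+\sqrt n\,k/a)$. If the curvature is between $-k^2$ and $0$ and the game is confined to a set of diameter $D$, the ratio is $O(n+\sqrt n\,kD)$. On a compact manifold of diameter $D$, with curvature in $[-1,1]$ and injectivity radius at least $1$, we obtain a randomized ratio of $O(nD^2)$. Every manifold requires $\Omega(n)$, so these bounds have the optimal order when, respectively, $k/a=O(\sqrt n)$, $kD=O(\sqrt n)$, and $D=O(1)$.

## 1. Introduction

Let $M$ be a smooth, complete, connected Riemannian manifold of dimension $n\ge2$, with distance $d$. Call a closed set *convex* if it contains every shortest path between two of its points. A player starts at $o\in M$ and receives nonempty convex *requests* $K_1,K_2,\dots$. He must move to a point of $K_t$ before seeing $K_{t+1}$. Let $\mathrm{OPT}_t$ be the least distance with which the first $t$ requests can be served off-line, and $\mathrm{OPT}$ the same for the whole sequence. An algorithm has *ratio* $C$ if it always pays at most $C\cdot\mathrm{OPT}$. For a randomized algorithm we fix the requests in advance and take the expected cost.

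The main theorem of Friedman and Linial [9] is that the Euclidean plane admits a finite ratio. They conjectured the same for $\mathbf R^n$, and asked which metric spaces have this property. Bubeck *et al.* [6] proved the conjecture with ratio $2^{O(n)}$. Following the use of the Steiner point for nested requests in [5], Argue *et al.* [1] obtained $O(n)$, and Sellke [16] obtained $n$ in every normed space. Christianson [7] has recently proved a lower bound of $\Omega(n)$.

Thus the order of the ratio is known in flat spaces. In general metric spaces, finite doubling dimension does not even allow one to chase balls [14]. On manifolds there are regret bounds against a moving comparator (e.g., [10]), but we know of no published competitive ratio. Our aim is to show that the optimal order $n$ persists under variable curvature.

A *Hadamard manifold* is a simply connected $M$ of nonpositive curvature. Curvature always means sectional curvature, and all implied constants are absolute.

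**Theorem 1.1.** *Let $M$ be a Hadamard manifold with curvature at least $-k^2$, where $k>0$. There are deterministic algorithms with:*

1. *cost $O(n+\sqrt n\,k\,\mathrm{OPT})\cdot\mathrm{OPT}$;*
2. *ratio $O(n+\sqrt n\,kD)$, if $o$ and the requests lie in a given set of diameter $D$;*
3. *ratio $O(n+\sqrt n\,k/a)$ on all instances, if the curvature is at most $-a^2$, where $a>0$.*

**Theorem 1.2.** *Let $M$ have curvature in $[-1,1]$ and injectivity radius at least $1$.*

1. *If $o$ and the requests lie in a set of diameter at most $1/200$, there is a deterministic algorithm with ratio $O(n)$.*
2. *If $M$ has finite diameter $D$, there is a randomized algorithm with ratio $O(nD^2)$.*

The lower bound of [7] carries over to every manifold (Proposition 4.1). For example, the best ratio is $\Theta(n)$ on every Hadamard manifold with curvature in $[-n,-1]$. In $\mathbf R^n$ our algorithm has ratio $O(n)$, which includes the theorem of [9]. We do not improve Sellke's constant there, and we make no claim about running time.

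It helps to see where two natural approaches stop. One is to run a Euclidean algorithm in a fixed chart, but convex sets need not be convex in the chart. The other is to use normal coordinates centered at the player. The chart then moves with him, and in a ball of radius $r$ this produces an error of about $r^2$ times his own movement. The Euclidean analysis multiplies the error by $n$, so we get a linear ratio only for $r$ of order $n^{-1/2}$. A unit ball contains more than exponentially many disjoint balls of that size.

In rough terms, our algorithm places a *local player* in each small ball. His movement is bounded by the growth of a potential, and he serves the request whenever his potential, with a quadratic term added, is nearly minimal. This sum is almost strongly convex as a function of the center of the ball. Exponential weights on the local players therefore form a concentrated measure, even when the temperature is low enough that most of the weight is on players who serve the request. We stand at their barycenter. Concentration lets us replace those who fail by others close by, and this keeps the ratio linear.

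In Section 2 we construct the local players, and in Section 3 we combine them. In Section 4 we deduce the two theorems and the lower bound.

## 2. Chasing Near a Point

### 2.1. *Hadamard Balls*

In this section and the next, $N$ is a complete $n$-manifold with curvature at least $-1$. Balls $B(x,s)$ are closed. The comparison theorems we use are in [15].

**Definition 2.1.** A ball $X\subset N$ is a *Hadamard ball* if the curvature is nonpositive on a neighborhood of $X$ and, for all $x,y\in X$, the distance $d(x,y)$ is less than the injectivity radius at $x$ and the shortest path from $x$ to $y$ lies in $X$.

Such an $X$ is a CAT(0) space, and smaller concentric balls are again Hadamard balls. Write $\log_x=\exp_x^{-1}$, and let $\mathcal T$ be the transportation (Wasserstein-1) distance between probability measures. We use the following standard facts [4], [12], [17].

- **(H1)** Geodesics in $X$ are shortest paths, and $d(\gamma(s),\tilde\gamma(s))$ is convex in $s$ for any two of them.
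- **(H2)** If $m$ is the midpoint of $x,y\in X$ and $z\in X$, then $d(z,m)^2\le\frac12d(z,x)^2+\frac12d(z,y)^2-\frac14d(x,y)^2$.
- **(H3)** For $x\in X$, the map $\log_x:X\to T_xN$ is 1-Lipschitz.
- **(H4)** The *barycenter* of a probability measure $\nu$ on $X$, i.e., the minimizer in $X$ of $\int d(\cdot,z)^2d\nu(z)$, lies in every convex subset carrying $\nu$. Any $x\in X$ with $\int\log_xz\,d\nu(z)=0$ is the barycenter. The barycenters of $\nu$ and $\nu'$ are at distance at most $\mathcal T(\nu,\nu')$.

**Lemma 2.2.** *Let $x,x',z\in X$, and let $P$ be parallel transport from $x'$ to $x$ along the geodesic. Then*
$$|P\log_{x'}z-\log_xz+\log_xx'|\le\tfrac13\,d(x,x')\,d(x,z)\,d(x',z).$$

*Proof.* Let $\gamma$ run from $x$ to $x'$ at unit speed, and put $V(s)=\log_{\gamma(s)}z$ and $\ell=|V|$. The covariant derivative of $V$ is $-A\gamma'$, where $A$ is the Hessian of $\frac12d(\cdot,z)^2$. The operator $A$ fixes $V$. By Hessian comparison, its eigenvalues on $V^\perp$ lie between $1$ and $\ell\coth\ell\le1+\ell^2/3$. Hence
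$$|(A-I)\gamma'|\le\tfrac13\,\ell\cdot\ell|\gamma'_\perp|,$$
where $\gamma'_\perp$ is the component of $\gamma'$ orthogonal to $V$.

Now $\ell|\gamma'_\perp|$ is the distance from $V$ to the line $\mathbf R\gamma'$. This line contains the logarithms of $x$ and $x'$, so by (H3) that distance is at most the smaller of $d(x,z)$ and $d(x',z)$. By (H1), $\ell$ is at most the larger. Integrating along $\gamma$ gives the lemma. □

Fix a Hadamard ball $X=B(o,3R)$, and put $\Omega=B(o,2R)$. We consider only times $t$ with $\mathrm{OPT}_t\le R$. Optimal paths then stay in $B(o,R)$, so we may replace each request by its intersection with $X$. Only these intersections need be convex.

The *work function* $W_t(z)$, for $z\in X$, is the least length of a path in $X$ which starts at $o$, visits $K_1,\dots,K_t$ in order, and ends at $z$. It is 1-Lipschitz. It is also convex, by (H1) applied to the visiting points of two paths. Clearly
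$$d(o,\cdot)=W_0\le W_1\le\dots\le W_t\le W_0+2R.\tag{2.1}$$
For $t\ge1$ and each $z$, the last visiting point $p$ of an optimal path satisfies
$$p\in K_t,\qquad W_t(z)=W_t(p)+d(p,z).\tag{2.2}$$

### 2.2. *Local Steiner Points*

We now localize Sellke's functional Steiner point [16]. Put
$$r=10^{-3}\min(R,\ 1/R,\ n^{-1/2}),\qquad \psi(s)=\max(s/2,\ 2s-3r/2).$$
Thus $\psi$ is convex, with slope $1/2$ on $[0,r]$ and slope $2$ beyond. Fix a *center* $c\in\Omega$. For $x\in X$ and $\theta\in T_xN$ with $|\theta|\le1/4$, let
$$h_t(x,\theta)=\min_{z\in X}\big[W_t(z)+\psi(d(c,z))-\langle\theta,\log_xz\rangle\big].\tag{2.3}$$
The first and last terms together are $5/4$-Lipschitz in $z$, so every minimizer lies in $B(c,r)$. With $\mathbf E$ denoting the mean over the sphere $|\theta|=1/4$, define
$$\Phi_t(x)=\mathbf E\,h_t(x,\theta),\qquad S_t(x)=-16n\,\mathbf E\,[h_t(x,\theta)\,\theta],\qquad F_t(c)=\Phi_t(c).$$
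We call $F_t(c)$ the *potential* of $c$. It is nondecreasing in $t$, and taking $z=c$ in (2.3) shows that $F_t(c)\le W_t(c)$.

The function $h_t(x,\cdot)$ is concave and Lipschitz. Wherever it is differentiable, the minimizer $z(\theta)$ is unique and the gradient is $-\log_xz(\theta)$. The divergence theorem therefore gives
$$S_t(x)=\text{the mean of }\log_xz(\theta)\text{ over the ball }|\theta|\le1/4.\tag{2.4}$$
By (H4), a zero of $S_t$ is the barycenter of its own minimizers. In particular, it lies in $B(c,r)$.

**Lemma 2.3.** *Zeros $x_t=x_t(c)$ of $S_t$ can be chosen on-line so that, for all $\tau\le\tau'$,*
$$\sum_{\tau<t\le\tau'}d(x_{t-1},x_t)\le16n\,\big(F_{\tau'}(c)-F_\tau(c)\big)+r.$$

*Proof.* Let $x,x'\in B(c,5r)\subset X$ and $v=\log_xx'$. For $z\in B(c,r)$, the error in Lemma 2.2 is at most $12r^2|v|$. Hence $h_t(x',P^{-1}\theta)$ differs from $h_t(x,\theta)+\langle\theta,v\rangle$ by at most $3r^2|v|$. Since $\mathbf E\,\theta=0$ and $16n\,\mathbf E[\langle\theta,v\rangle\theta]=v$, we obtain
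$$|\Phi_t(x')-\Phi_t(x)|\le3r^2|v|,\qquad |PS_t(x')-S_t(x)+v|\le12nr^2|v|\le\tfrac12|v|.\tag{2.5}$$

Start from any $x\in B(c,r)$, where $|S_t(x)|\le2r$ by (2.4), and iterate the map $y\mapsto\exp_yS_t(y)$. By (2.5) and induction, $|S_t|$ is at least halved at each step and the iterates stay in $B(c,5r)$. They converge to a point within $2|S_t(x)|$ of $x$, which is a zero of $S_t$ by (2.5). We obtain $x_0$ in this way from $c$, and $x_t$ from $x_{t-1}$.

Write $d_t=d(x_{t-1},x_t)$. As $S_{t-1}(x_{t-1})=0$ and $h_t\ge h_{t-1}$,
$$\begin{aligned}d_t\le2|S_t(x_{t-1})|&\le8n\big(\Phi_t(x_{t-1})-\Phi_{t-1}(x_{t-1})\big)\\&\le8n\big(\Phi_t(x_t)-\Phi_{t-1}(x_{t-1})\big)+24nr^2d_t.\end{aligned}$$
Thus $d_t\le16n(\Phi_t(x_t)-\Phi_{t-1}(x_{t-1}))$. Sum over $t$, and use $|\Phi_t(x_t)-F_t(c)|\le3r^3$ and $96nr^3\le r$. □

The sequence $x_t(c)$ is the local player at $c$. The next lemma says when he serves the request.

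**Lemma 2.4.** *Let $t\ge1$ and $b=r/60$. If*
$$W_t(z)\ge F_t(c)-b-d(c,z)/8\qquad\text{for all }z\in X,\tag{2.6}$$
*then $x_t(c)\in K_t$.*

*Proof.* Choose $\theta_0$ with $h_t(c,\theta_0)\le F_t(c)$. A corresponding minimizer $z_0$ satisfies $W_t(z_0)+d(c,z_0)/4\le F_t(c)$. So $d(c,z_0)\le8b$ by (2.6), and
$$W_t(c)\le W_t(z_0)+d(c,z_0)\le F_t(c)+6b.$$

Now let $z$ be a minimizer in (2.3) for any $x$ and $\theta$. Comparing $z$ with $c$ and using (H3), we get $W_t(z)+d(c,z)/4\le W_t(c)\le F_t(c)+6b$. By (2.6), $d(c,z)\le56b<r$.

If $z\notin K_t$, move $z$ slightly toward the point $p$ of (2.2). Then $W_t$ decreases at rate $1$, while the other two terms of (2.3) increase at rate at most $3/4$, a contradiction. So all minimizers lie in $K_t$, and so does their barycenter $x_t(c)$. □

## 3. Chasing in a Hadamard Ball

### 3.1. *Weights on the Local Players*

Put
$$\eta=\frac r{1000n},\qquad\delta=16\sqrt{R\eta},\qquad q(c)=\frac{d(o,c)^2}{48R},\qquad U_t=\frac{F_t+q}\eta,\qquad u_t=\min_\Omega U_t.$$
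The function $q$ is $1/8$-Lipschitz on $X$.

**Lemma 3.1.** *The following hold on $\Omega$.*

1. *$U_t$ is $3/\eta$-Lipschitz, nondecreasing in $t$, and at most $U_0+2R/\eta$.*
2. *If $t\ge1$ and $U_t(c)\le u_t+11n$, then $x_t(c)\in K_t$.*
3. *If $c$ is the midpoint of $c_0,c_1$ and $\ell=d(c_0,c_1)$, then*
$$U_t(c)+\frac{n\ell^2}8+\frac{\ell^2}{\delta^2}\le\frac{U_t(c_0)+U_t(c_1)}2+1.$$

*Proof.* (1) Let $d(c,c')=\varepsilon\le r$. Use a minimizer of (2.3) with center and base point $c$ as a candidate for center and base point $c'$, transporting $\theta$ in parallel. The $\psi$ term changes by at most $2\varepsilon$. By Lemma 2.2 the last term changes by at most $\varepsilon/2$. So $F_t+q$ is 3-Lipschitz. The other claims follow from (2.1).

(2) We have $W_t+q\ge\eta u_t$ on all of $X$. On $\Omega$ this follows from $W_t\ge F_t$. Outside $\Omega$ we have $W_t>2R$, whereas the endpoint of an optimal path shows that $\eta u_t\le R+R/48$. Since $11n\eta\le r/60$, it follows that
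$$W_t(z)+q(z)\ge F_t(c)+q(c)-r/60\qquad(z\in X).$$
This implies (2.6).

(3) Take $\theta\in T_cN$ with $|\theta|=1/4$, and let $P_i$ be parallel transport from $c_i$ to $c$. Let $z_i$ minimize (2.3) with center and base point $c_i$ and vector $P_i^{-1}\theta$. Let $z$ be the midpoint of $z_0,z_1$. By convexity, $W_t(z)+\psi(d(c,z))$ is at most the average of the two values $W_t(z_i)+\psi(d(c_i,z_i))$.

It remains to compare the last terms of (2.3). We have $d(c,z)\le r$, and both $d(c,z_i)$ and $d(z,z_i)$ are at most $\ell/2+r$. Apply Lemma 2.2 to the triples $(c,c_i,z_i)$ and average over $i$; the terms $\log_cc_i$ cancel. Do the same for the triples $(c,z,z_i)$; the terms $\log_zz_i$ cancel. Thus $\frac12\sum_iP_i\log_{c_i}z_i$ and $\log_cz$ are each within $\frac r3(\ell/2+r)^2$ of $\frac12\sum_i\log_cz_i$. They are therefore within $r\ell^2/3+4r^3/3$ of each other.

Using $z$ as a candidate at $c$ and averaging over $\theta$, we find
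$$F_t(c)\le\frac{F_t(c_0)+F_t(c_1)}2+\frac{r\ell^2}{12}+\frac{r^3}3.$$
By (H2), $q(c)$ is less than the average of the $q(c_i)$ by at least $\ell^2/(192R)$. The claim follows because $r^3\le\eta$ and, as $r\le10^{-3}/R$,
$$\frac r{12}+\frac{n\eta}8+\frac1{256R}\le\frac1{192R}.\qquad\square$$

Partition $\Omega$ into finitely many Borel cells of diameter at most $\eta/3$, and let $Y$ contain one point from each cell. Let $\bar U_t$ equal $U_t(y)$ on the cell of $y$. Then $|\bar U_t-U_t|\le1$, so Lemma 3.1(3) holds for $\bar U_t$ with $3$ in place of the final $1$. Define
$$Z_t=\int_\Omega e^{-\bar U_t},\qquad\mu_t(y)=\frac{\mathrm{vol}(\text{cell of }y)\;e^{-U_t(y)}}{Z_t}\quad(y\in Y).$$

We need the Riemannian Prékopa–Leindler inequality of Cordero-Erausquin, McCann, and Schmuckenschläger [8], in the following case. *On a complete $n$-manifold with Ricci curvature at least $-(n-1)$, let $f_0,f_1,g$ be nonnegative integrable functions such that*
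$$g(m)\ge e^{(n-1)d(x,y)^2/8}\sqrt{f_0(x)f_1(y)}$$
*whenever $m$ is a midpoint of $x,y$. Then $(\int g)^2\ge\int f_0\int f_1$.*

The idea of deriving concentration from such an inequality is Maurey's [13].

**Lemma 3.2.**

1. *$\mu_t\{y:U_t(y)>u_t+10n\}\le1/20$.*
2. *If $\nu$ is a probability measure on $Y$ with $\nu\le\Lambda\mu_t$, then $\mathcal T(\nu,\mu_t)\le\delta(9+\log\Lambda)$.*

*Proof.* We omit the index $t$.

(1) Let $c^*$ minimize $U$. For $x\in\Omega$, let $m(x)$ be the midpoint of $c^*$ and $x$, and put $\ell=d(c^*,x)$. The map $m:\Omega\to\Omega$ is injective. By Bishop's comparison theorem its Jacobian is at least
$$2^{-n}\cosh(\ell/2)^{-(n-1)}\ge2^{-n}e^{-n\ell^2/8}.$$
Lemma 3.1(3) gives $\bar U(m(x))+n\ell^2/8\le(\bar U(x)+u)/2+3$. Changing variables, we get
$$Z\ge2^{-n}e^{-3}\int_\Omega e^{-(\bar U+u)/2}.$$
In other words, $\int e^{(U-u)/2}d\mu\le2^ne^3$. By Markov's inequality the measure in question is at most $2^ne^{3-5n}<1/20$.

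(2) Let $f$ be 1-Lipschitz on $Y$, and extend it to a 1-Lipschitz function on $N$. On $\Omega$ put
$$f_0=e^{-\bar U+f/\delta},\qquad f_1=e^{-\bar U-f/\delta},\qquad g=e^{4-\bar U},$$
and let these functions vanish elsewhere. They satisfy the Prékopa–Leindler hypothesis, by Lemma 3.1(3) for $\bar U$ and the inequality $\ell/(2\delta)-\ell^2/\delta^2\le1$. So $\int f_0\int f_1\le e^8Z^2$.

As $f$ varies by at most $\eta/3\le\delta/3$ on a cell, it follows that
$$\int e^{f/\delta}d\mu\int e^{-f/\delta}d\mu\le e^9.$$
By Jensen's inequality, the first factor is at least $\Lambda^{-1}\exp(\int f\,d\nu/\delta)$ and the second is at least $\exp(-\int f\,d\mu/\delta)$. Thus $\int f\,d\nu-\int f\,d\mu\le\delta(9+\log\Lambda)$. Kantorovich duality finishes the proof. □

### 3.2. *Replacing Players Who Fail*

We cannot afford to apply Lemma 3.2 at every request, since the number of requests is unbounded. Instead we freeze the weights for a while and repair them greedily, allowing each point twice its original mass. Doubled capacities are familiar from the on-line transportation problem [11].

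**Lemma 3.3.** *Let $\mu$ be one of the $\mu_t$. Suppose that finitely many sets $Y\supseteq A_1\supseteq A_2\supseteq\cdots$, with $\mu(A_j)\ge3/4$, are revealed one at a time. Starting from $\mu$, we can maintain on-line a probability measure $\nu_j\le2\mu$ carried by $A_j$. The total mass moved is at most $1/2$, and the total of mass times distance is at most $20\delta$.*

*Proof.* Call $y$ *full* if it holds mass $2\mu(y)$. When $A_j$ is revealed, take the points just removed one at a time. Send the mass of each to the points of $A_j$ that are not full, nearest first. There is enough room because $2\mu(A_j)\ge1$. A removed point $y$ is emptied only once, of mass at most $2\mu(y)$. So the total mass moved is at most $1/2$.

On the last set $A$ the masses have only increased, by $1-\mu(A)\le1/4$ in all. Its full points therefore have $\mu$-measure at most $1/4$. The remaining points form a set $A^*$ with $\mu(A^*)\ge1/2$, and they were available throughout. Hence mass leaving $y$ travels at most $d(y,A^*)$. By Lemma 3.2(2), the total of mass times distance is at most
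$$2\int d(y,A^*)\,d\mu(y)\le2\,\mathcal T\big(\mu(\cdot\mid A^*),\mu\big)\le20\delta.\qquad\square$$

### 3.3. *Algorithm and Analysis*

The algorithm works in *rounds*, the first of which begins at time $1$. In a round which begins at time $\tau$, put
$$A_t=\{y\in Y:\ U_\tau(y)\le u_\tau+10n,\ \ U_t(y)\le U_\tau(y)+1\}\qquad(t\ge\tau).$$
These sets decrease, and $\mu_\tau(A_\tau)\ge19/20$. While $\mu_\tau(A_t)\ge3/4$, we maintain the measure $\nu_t$ of Lemma 3.3, with $\mu=\mu_\tau$. We answer $K_t$ with the barycenter of the measure that puts mass $\nu_t(y)$ at $x_t(y)$. At the first time $\tau'$ with $\mu_\tau(A_{\tau'})<3/4$ a new round begins, and that round answers $K_{\tau'}$.

**Theorem 3.4.** *As long as $\mathrm{OPT}_t\le R$, this algorithm serves the requests, at total cost $O(n+\sqrt n\,R)\,R$.*

*Proof.* For $y\in A_t$ we have $U_t(y)\le u_\tau+11n\le u_t+11n$. So $x_t(y)\in K_t$ by Lemma 3.1(2), and the barycenter lies in $K_t$.

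The first move costs at most $3R$. By (H4), the later moves cost no more than the transportation of the underlying measures. Since $x_t(y)\in B(y,r)$ at all times, passing a unit of mass from the player at $y$ to the player at $y'$ costs at most $d(y,y')+2r$. A round beginning at $\tau$ has three kinds of cost.

(i) The replacements of Lemma 3.3 cost at most $20\delta+r$.

(ii) The player at $y$ carries mass at most $2\mu_\tau(y)$, and moves it only while $y\in A_t$. During this time his potential grows by at most $\eta$. By Lemma 2.3 these motions cost at most $2(16n\eta+r)\le3r$ in all.

(iii) If another round begins at $\tau'$, we pass from the last $\nu_t$ to $\mu_{\tau'}$. We have $\nu_t\le2\mu_\tau$ and $\mu_{\tau'}\le(Z_\tau/Z_{\tau'})\mu_\tau$. By Lemma 3.2(2) the cost is at most $19\delta+\delta\log(Z_\tau/Z_{\tau'})+2r$.

When a round ends, $U$ has grown by more than $1$ on a set of $\mu_\tau$-measure at least $1/4-1/20=1/5$. Hence
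$$\log(Z_\tau/Z_{\tau'})\ge(1-e^{-1})/5\ge1/8.$$
By Lemma 3.1(1) these logarithms sum to at most $2R/\eta$. So there are at most $1+16R/\eta$ rounds, and the total cost is $O((r+\delta)R/\eta)$. Finally, $r/\eta=1000n$ and
$$\delta/\eta=16000\sqrt{n\max(1,\ R^2,\ \sqrt n\,R)}=O(n+\sqrt n\,R).\qquad\square$$

**Corollary 3.5.** *Let $B(o,6L)$ be a Hadamard ball, and let the requests be closed sets which meet it in convex sets. There is a deterministic algorithm which, as long as $\mathrm{OPT}_t\le L$, serves the first $t$ requests at cost $O(n+\sqrt n\,\mathrm{OPT}_t)\,\mathrm{OPT}_t$.*

*Proof.* Stay at $o$ while $\mathrm{OPT}_t=0$. Afterwards let $R$ be the least integral power of $2$ that is at least $\mathrm{OPT}_t$, and follow the algorithm of Theorem 3.4 for this $R$, simulated from the first request. Changing to a new $R$ costs at most $6R$. The costs for the various $R$ are bounded by a geometric series. □

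In $\mathbf R^n$ each stage can be rescaled so that $R=1$, and the ratio is then $O(n)$ on all instances.

## 4. General Remarks and Consequences

### 4.1. *Bounded Sets and Pinched Curvature*

Suppose that from every starting point we have an algorithm which pays at most $C_L\,\mathrm{OPT}_t$ as long as $\mathrm{OPT}_t\le L$. We extend it to longer instances by *phases*, each ending with an updating move in the spirit of [9].

A phase starts a fresh copy of the algorithm at the player's position $c$. It ends with the first request for which the off-line cost $\omega$ of the phase, starting from $c$, exceeds $L$. The player serves that request by moving to the endpoint $c'$ of an optimal path for the phase.

A completed phase costs at most $2C_LL+\omega\le(2C_L+1)\omega$. An unfinished last phase costs at most $C_LL$, and at most $C_L\,\mathrm{OPT}$ if it is the only phase. Hence the ratio is $O(C_L)$ provided that
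$$\sum_{\text{completed phases}}\omega=O(\mathrm{OPT}).\tag{4.1}$$
To verify (4.1), fix an optimal off-line player for the whole instance, and write $\alpha$ for his cost during a given phase.

*Proof of Theorem 1.1.* Rescale so that $k=1$. Every ball is a Hadamard ball, so Corollary 3.5 gives part (1). It also gives $C_L=O(n+\sqrt n\,L)$ for every $L$.

For part (2), take $L=2D$. In a completed phase $2D<\omega\le D+\alpha$. So $\omega\le2\alpha$, and (4.1) holds.

For part (3), put $\sigma=2/a$ and $L=8\sigma$. Consider a completed phase. Let $c=p_0,\dots,p_j=c'$ be its optimal path, and $z_0,\dots,z_j$ the positions of the off-line player. Join consecutive points by geodesics, to obtain curves of lengths $\omega$ and $\alpha$. Let $m$ be the least distance between these curves, and put
$$\Delta=d(p_0,z_0),\qquad\Delta'=d(p_j,z_j),\qquad\rho=\max(m-\sigma,0).$$
For $p$ on the first curve and $z$ on the second, let $\pi(p,z)$ be the point of the segment $[z,p]$ at distance $\rho$ from $z$. We estimate the motion of $\pi$ in each variable. Both estimates are trivial if $\rho=0$.

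For fixed $z$, the map $\pi(\cdot,z)$ is radial projection onto a sphere, from points at distance at least $\rho+\sigma$ from $z$. By Rauch comparison it multiplies lengths by at most
$$\frac{\sinh a\rho}{\sinh a(\rho+\sigma)}\le e^{-a\sigma}\le\frac14.$$

For fixed $p$, we have $d(\pi(p,z),\pi(p,z'))\le2d(z,z')$. Indeed, consider the point dividing $[z',p]$ in the same ratio as $\pi(p,z)$ divides $[z,p]$. By (H1) it is within $d(z,z')$ of $\pi(p,z)$. Its distance from $\pi(p,z')$ is $\rho\,|d(p,z')-d(p,z)|/d(p,z)\le d(z,z')$.

By convexity, the points $\pi(p_i,z_i)$ serve the requests of the phase. Also $d(c,\pi(p_0,z_0))=\Delta-\rho$. Since $\omega$ is optimal,
$$\omega\le(\Delta-m+\sigma)+\omega/4+2\alpha.$$
Passing through a closest pair of points of the two curves, the triangle inequality gives $\Delta+\Delta'\le\omega+2m+2\alpha$. Eliminating $m$ and using $\omega>8\sigma$, we obtain
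$$\Delta'\le\Delta-\omega/2+2\sigma+6\alpha\le\Delta-\omega/4+6\alpha.$$
The first phase has $\Delta=0$, and each $\Delta'$ is the next $\Delta$. Summing gives $\sum\omega\le24\,\mathrm{OPT}$, which is (4.1). □

### 4.2. *Curvature of Either Sign*

Positive curvature can destroy the convexity of the work function. We restore it by adding one dimension, using a warped product of Bishop and O'Neill [2].

*Proof of Theorem 1.2.* Let $g$ be the metric of $M$, and give $N=\mathbf R\times M$ the metric $ds^2+\cosh^2(s)\,g$. Then $N$ is complete, and its projection to $M$ is 1-Lipschitz. By [2], every sectional curvature of $N$ is a convex combination of $-1$ and $(\kappa-\sinh^2s)/\cosh^2s$, where $\kappa$ is a sectional curvature of $M$. So the curvature of $N$ lies in $[-1,1]$, and is negative for $s\ge1$.

A geodesic of $N$ either runs along a line $\mathbf R\times\{x\}$ or projects to a monotonically reparametrized geodesic of $M$. Hence geodesic loops in $N$ have length at least $2$, and by Klingenberg's lemma $N$ has injectivity radius at least $1$. By Whitehead's theorem, the ball $X$ of radius $1/4$ about $(2,o)$ is convex, so it is a Hadamard ball.

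A geodesic in $X$ projects to a geodesic of length less than $1$, which is a shortest path in $M$. Thus $(\mathbf R\times K_t)\cap X$ is convex. Lifting the requests to $\mathbf R\times K_t$ multiplies the off-line cost by at most $\cosh2<4$. Apply Corollary 3.5 in $N$ with $L=1/25$, and project the answers to $M$. We obtain, from any starting point in $M$, a *short-range algorithm* which pays $O(n)\,\mathrm{OPT}_t$ as long as $\mathrm{OPT}_t\le1/100$.

Part (1) now follows by phases with $L=1/100$, exactly as in Theorem 1.1(2).

For part (2) we combine short-range algorithms by exponential weights, as in Blum and Burch [3]. First run the short-range algorithm from $o$. If it stops, then $\mathrm{OPT}>1/100$, and we proceed in *epochs*, beginning with the unserved request.

Let $Q$ be a maximal $1/200$-separated subset of $M$. Since $D\ge1$, the Bishop–Gromov inequality gives $\log|Q|=O(nD)$. In each epoch we start a short-range algorithm at every $p\in Q$. Call it *live* while the off-line cost of the epoch from $p$ is at most $1/100$. At the first request that leaves none live, move to any point of that request and end the epoch. The off-line player begins the epoch within $1/200$ of $Q$, so he pays more than $1/200$ in each completed epoch.

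Give a live algorithm the weight $w_p=e^{-(\text{its cost so far})/D}$, and give the others weight $0$. Let $Z=\sum w_p$. We begin by following a uniformly random algorithm. When a request changes the weights to $w'_p$, with sum $Z'>0$, we keep the current $p$ with probability $w'_p/w_p$. Otherwise we draw a new one from $w'/Z'$. This keeps the distribution of $p$ proportional to the weights.

Redrawing has expected cost at most $D(1-Z'/Z)$. So does following the retained algorithm, because $xe^{-x}\le1-e^{-x}$. The step therefore costs at most $2D\log(Z/Z')$ in expectation. Initially $Z=|Q|$, and $Z\ge e^{-O(n)/D}$ while some algorithm is live. Including its first and last moves, an epoch has expected cost at most
$$2D+2D\log|Q|+O(n)=O(nD^2).$$
There are at most $1+200\,\mathrm{OPT}\le300\,\mathrm{OPT}$ epochs. □

### 4.3. *The Lower Bound*

Christianson [7, Theorem 1] proved that there is an absolute $c_0>0$ such that, for $n\ge2$, every algorithm for chasing convex sets in $\mathbf R^n$ has ratio at least $c_0n$. We transfer this bound by rescaling (compare [14, Lemma 2.1]). The requests must first be rounded so that they remain convex.

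**Proposition 4.1.** *On every $n$-dimensional $M$, every deterministic or randomized algorithm has ratio at least $c_0n$, even if the requests are confined to an arbitrarily small ball about $o$.*

*Proof.* Given an algorithm with ratio $C$ for such requests, we construct one with ratio $C$ in $T_oM=\mathbf R^n$, starting at $0$.

For a Euclidean request $K$ and a large integer $j$, let $K^j$ be the intersection of all balls of radius $j$ containing $K\cap B(0,j^{1/4})$. A convex set of diameter at most $e\le j$ lies in a ball of radius $j$ which protrudes at most $e^2/j$ beyond any given supporting hyperplane. So $K^j$ lies within $4/\sqrt j$ of $K$.

As $\lambda\to0$, the metric of $M$, pulled back by $v\mapsto\exp_o(\lambda v)$ and divided by $\lambda^2$, converges smoothly to the Euclidean metric on compact sets. Hence we can choose $\lambda_j$ so small that $\varphi_j(v)=\exp_o(\lambda_jv)$ has three properties on $B(0,3j)$:

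- its image lies in the prescribed ball;
- it multiplies distances by factors in $\lambda_j[1-1/j,\,1+1/j]$;
- it maps balls of radius $j$ to convex sets, because the functions $|v-v_0|^2$ are convex along the relevant geodesics.

Give the convex requests $\varphi_j(K_t^j)$ to the algorithm, pull back its answers, and take expectations. For any fixed finite instance and all large $j$, we obtain points $v_t^j$ within $4/\sqrt j$ of $K_t$. They depend only on $K_1,\dots,K_t$, and their total movement is at most $(1+O(1/j))\,C\cdot\mathrm{OPT}$. Their limits along a fixed nonprincipal ultrafilter on the indices $j$ define a Euclidean on-line algorithm with ratio $C$. Hence $C\ge c_0n$. □

We have not shown that the terms $\sqrt n\,kD$ and $\sqrt n\,k/a$ in Theorem 1.1, or the factor $D^2$ in Theorem 1.2, are necessary.

**Question 4.2.** How large can $k/a$ be, as a function of $n$, if every Hadamard manifold with curvature in $[-k^2,-a^2]$ is to admit ratio $O(n)$?

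## References

1. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing Convex Bodies with Linear Competitive Ratio. *J. ACM*, 68(5), 2021.
2. R. L. Bishop and B. O'Neill. Manifolds of Negative Curvature. *Trans. Amer. Math. Soc.*, 145:1–49, 1969.
3. A. Blum and C. Burch. On-Line Learning and the Metrical Task System Problem. *Machine Learning*, 39:35–58, 2000.
4. M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
5. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing Nested Convex Bodies Nearly Optimally. In *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2020.
6. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively Chasing Convex Bodies. In *Proc. 51st ACM Symp. on Theory of Computing*, 2019.
7. N. Christianson. A Linear Lower Bound for Convex Body Chasing in Every Norm. arXiv:2610.32670, 2026.
8. D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger. Prékopa–Leindler Type Inequalities on Riemannian Manifolds, Jacobi Fields, and Optimal Transport. *Ann. Fac. Sci. Toulouse Math.*, 15:613–635, 2006.
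9. J. Friedman and N. Linial. On Convex Body Chasing. *Discrete Comput. Geom.*, 9:293–321, 1993.
10. Z. Hu, G. Wang, and J. Abernethy. Minimizing Dynamic Regret on Geodesic Metric Spaces. arXiv:2302.08652, 2023.
11. B. Kalyanasundaram and K. Pruhs. The Online Transportation Problem. *SIAM J. Discrete Math.*, 13:370–383, 2000.
12. H. Karcher. Riemannian Center of Mass and Mollifier Smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.
13. B. Maurey. Some Deviation Inequalities. *Geom. Funct. Anal.*, 1:188–197, 1991.
14. H. Papazov. The Role of Dimension in the Online Chasing Problem. arXiv:2307.09350, 2023.
15. P. Petersen. *Riemannian Geometry*, 3rd edn. Springer, 2016.
16. M. Sellke. Chasing Convex Bodies Optimally. In *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2020.
17. K.-T. Sturm. Probability Measures on Metric Spaces of Nonpositive Curvature. *Contemp. Math.*, 338:357–390, 2003.
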